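# Limits of Subgradient Techniques for Nonsmooth Optimization in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much convexity the generalized projection subgradient method needs in a reflexive Banach space with a strictly convex, Fréchet differentiable norm. If the space is not superreflexive, then for every nonsummable sequence of stepsizes there is a Lipschitz convex problem on a bounded set for which all the functional values stay a fixed distance above the minimum. The same holds for mirror descent with any Fréchet differentiable Legendre kernel. For a given norm, the whole sequence of values converges to the minimum, for all such problems and all vanishing nonsummable stepsizes, if and only if the norm is uniformly convex; in that case we estimate its rate. Finally, if the norm has the Kadec–Klee property, a backtracking rule gives $\liminf_k f(x^k)=\inf_\Omega f$ for every continuous convex $f$ and every closed convex $\Omega$. After renorming, this covers all reflexive spaces.

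**Key words:** *subgradient method, mirror descent, generalized projection, superreflexivity, uniform convexity, convergence of the whole sequence, backtracking.*

**2020 AMS Subject Classification:** 90C25, 90C48, 46B20.

## 1 Introduction

This paper is concerned with the problem

$$\min f(x), \tag{1.1}$$
$$\text{s.t. } x\in\Omega, \tag{1.2}$$

in which $f$ is a continuous convex function on a real Banach space $B$, and $\Omega\subset B$ is nonempty, closed and convex. We write $f^*=\inf_\Omega f$, and we call the problem *bounded* if $\Omega$ is bounded and $f$ is Lipschitz continuous on $B$. Our aim is to find out which geometric properties of $B$ the subgradient method needs.

The norms of $B$ and $B^*$ are written $\|\cdot\|$ and $\|\cdot\|_*$, and $\delta_B$, $\rho_B$ are the moduli of convexity and smoothness. By Enflo's theorem [13], $B$ is *superreflexive* exactly when it has an equivalent uniformly convex norm. Whenever the duality mapping appears, we assume:

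**(H)** $B$ is reflexive, and its norm is strictly convex and Fréchet differentiable away from $0$.

The normalized duality mapping $J$, which is the derivative of $\frac12\|\cdot\|^2$, is then a norm continuous, strictly monotone bijection of $B$ onto $B^*$. Every reflexive space has an equivalent norm which is locally uniformly convex together with its dual norm [12]. Such a norm satisfies (H). It also has the *Kadec–Klee property*: weak convergence together with convergence of the norms implies strong convergence.

Following Alber [1], put

$$V(\varphi,x)=\tfrac12\big(\|\varphi\|_*^2-2\langle\varphi,x\rangle+\|x\|^2\big),\qquad \pi_\Omega(\varphi)=\arg\min_{x\in\Omega}V(\varphi,x).$$

The method under study is

$$x^1\in\Omega,\qquad x^{k+1}=\pi_\Omega\Big[Jx^k-\alpha_k\frac{u^k}{\|u^k\|_*}\Big],\qquad u^k\in\partial f(x^k), \tag{1.3}$$

with

$$\alpha_k>0,\qquad \sum_{k=1}^\infty\alpha_k=\infty,\qquad \lim_{k\to\infty}\alpha_k=0. \tag{1.4}$$

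If $u^k=0$ then $x^k$ is a solution, so we consider only sequences with $u^k\ne0$ for all $k$.

For a convex kernel $h$, let $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. Mirror descent [18, 8] is the iteration

$$x^{k+1}=\arg\min_{x\in\Omega}\big\{t_k\langle u^k,x\rangle+D_h(x,x^k)\big\},\qquad u^k\in\partial f(x^k). \tag{1.5}$$

It reduces to (1.3) for $h=\frac12\|\cdot\|^2$ and $t_k=\alpha_k/\|u^k\|_*$. For this kernel we drop the subscript, so that $D(y,x)=V(Jx,y)$.

Let us recall what is known. In a Hilbert space, Polyak [19] proved that (1.3)–(1.4) gives

$$\liminf_{k\to\infty}f(x^k)=f^*. \tag{1.6}$$

Uniformly convex and uniformly smooth spaces were treated in [3], under an additional summability condition on the stepsizes. In such spaces, Alber and Iusem [2] derived (1.6) from (1.4) alone, provided that $\Omega$ is bounded or $\delta_B(\epsilon)\ge C\epsilon^2$. They obtained rates along subsequences and left open the rate of the whole sequence. Last iterate estimates were later developed in [20, 16, 23], and for mirror descent in [17].

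In the opposite direction, regret bounds of power type in online optimization force the existence of uniformly convex kernels [22, 21]. The worst case error after a prescribed number of oracle calls is also tied to the geometry; see [18] and, recently, [11]. In these results the objective changes at every step, or is chosen after the number of steps. They allow a method to converge on each fixed problem, at a speed depending on that problem. To our knowledge, it was not known whether mere convergence of (1.3) or (1.5) requires any form of uniform convexity.

Our main results show that it does. Let $B$ be reflexive but not superreflexive. Theorem 3.4 produces a single bounded problem with $\inf_k f(x^k)>f^*$, for each kernel satisfying a mild local condition and each stepsize rule in a wide class. The kernels include the squares of all equivalent norms satisfying (H), and all Fréchet differentiable Legendre functions. The rules include all nonsummable sequences, as well as Polyak's rule with known $f^*$. Consequently, a reflexive space carries a convergent method of this kind if and only if it is superreflexive (Corollary 4.2). Without constraints, (1.3) can even give $f(x^k)\to\infty$ for a coercive Lipschitz function (Theorem 3.5).

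Next we fix a norm satisfying (H). By Theorem 4.5, we have $f(x^k)\to f^*$ for all bounded problems and all stepsizes (1.4) if and only if this norm is uniformly convex. Theorem 4.1 provides a rate for the whole sequence, which answers the question of [2] for bounded $\Omega$.

Finally, Theorem 5.1 shows that the obstruction to (1.6) lies in the choice of stepsizes. Under (H) and the Kadec–Klee property, a backtracking rule with no extra evaluations of $f$ or $\partial f$ yields (1.6) for every problem (1.1)–(1.2).

## 2 Some preliminary lemmas

The first lemma is the numerical form of an averaging argument from [20, 16].

**Lemma 2.1** *For $m\le i\le n$, let $t_i>0$, $\gamma_i\ge0$ and $\beta_i\in\mathbf R$. Put $T_j=\sum_{i=j}^nt_i$ and $\Gamma_j=\sum_{i=j}^n\gamma_i$. Assume that*

$$\sum_{i=m}^nt_i\beta_i\le\mu+\Gamma_m,\qquad \sum_{i=j}^nt_i(\beta_i-\beta_j)\le\Gamma_j\quad(m\le j<n).$$

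*Then*

$$\beta_n\le\frac{\mu}{T_m}+\sum_{i=m}^{n-1}\frac{\gamma_i}{T_{i+1}}+\frac{\gamma_n}{t_n}.$$

**Proof.** Let $M_j=T_j^{-1}\sum_{i=j}^nt_i\beta_i$. Then $T_{j+1}(M_{j+1}-M_j)=t_j(M_j-\beta_j)\le t_j\Gamma_j/T_j$. Hence

$$\beta_n=M_n\le\frac{\mu+\Gamma_m}{T_m}+\sum_{j=m}^{n-1}\Gamma_j\Big(\frac1{T_{j+1}}-\frac1{T_j}\Big).$$

The coefficient of $\gamma_i$ on the right is $1/T_{\min\{i+1,n\}}$. ■

We will often use the identity

$$D_h(z,x)=D_h(z,y)+D_h(y,x)+\langle\nabla h(y)-\nabla h(x),z-y\rangle, \tag{2.1}$$

the bound $D(y,x)\ge\frac12(\|y\|-\|x\|)^2$, and the following standard facts.

**Lemma 2.2** *(i) If $x\in B$, $w\in B^*$ and $y=\pi_\Omega(Jx-w)$, then*

$$D(z,y)\le D(z,x)-D(y,x)-\langle w,y-z\rangle\qquad\text{for all }z\in\Omega. \tag{2.2}$$

*(ii) Let $h$ be convex, and Fréchet differentiable at $x$ and at the points $y^j$. If $D_h(x,y^j)\to0$, then $\nabla h(y^j)\to\nabla h(x)$ in norm.*

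**Proof.** (i) Combine (2.1) with the optimality condition $\langle Jy-Jx+w,z-y\rangle\ge0$.

(ii) Convexity gives

$$\langle\nabla h(y^j)-\nabla h(x),d\rangle\le D_h(x+d,x)+D_h(x,y^j).$$

Take the supremum over $\|d\|=s$ and divide by $s$. Then let $j\to\infty$, and afterwards $s\to0$. ■

We also need a theorem of James [15, 7]. If a Banach space $Y$ is not superreflexive, then for every $m$ there are $y_1,\dots,y_m$ in the unit ball of $Y$ and $\xi_1,\dots,\xi_m$ in the unit ball of $Y^*$ such that

$$\langle\xi_i,y_j\rangle=\tfrac12\quad(i\le j),\qquad \langle\xi_i,y_j\rangle=0\quad(i>j). \tag{2.3}$$

We use it in the following form.

**Lemma 2.3** *Suppose that $B$ is not superreflexive. Let $Y\subset B$ be a closed subspace of finite codimension, and let $l,d$ be positive integers. For $i=1,\dots,l$, a subspace $E_i\subset B$ of dimension at most $d$ and a finite dimensional subspace $F_i\subset B^*$ are presented in turn. They may depend on our earlier answers. Then we can answer each pair with a functional $g^i$ satisfying*

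$$\|g^i\|_*\le1,\qquad g^i|_{E_i}=0,\qquad g^i\notin F_i,$$

*in such a way that, at the end, some $z\in Y$ with $\|z\|\le1$ satisfies $\langle g^i,z\rangle\le-1/10$ for all $i$.*

**Proof.** The space $Y$ is not superreflexive, since otherwise $B$ would have an equivalent uniformly convex norm. Let $Q=17^d$ and $m=(Q+1)^l$. Take (2.3) in $Y$, and extend the $\xi_j$ to $B$ with the same norms.

We maintain an interval of indices, initially $\{1,\dots,m\}$. At turn $i$, cut it into $Q+1$ consecutive pieces of equal length, and consider the first index of each piece. By comparison of volumes, the unit ball of $E_i^*$ contains at most $Q$ points with mutual distances greater than $1/8$. So two of these indices, $a<b$, satisfy $\|(\xi_b-\xi_a)|_{E_i}\|\le1/8$. The piece starting at $a$ becomes the new interval.

Let $\chi$ be a norm preserving extension of $(\xi_b-\xi_a)|_{E_i}$, and put $g=(\xi_b-\xi_a-\chi)/3$. Then $g|_{E_i}=0$ and $\|g\|_*\le17/24$. Every $j$ in the new interval satisfies $a\le j<b$, and therefore $\langle g,y_j\rangle\le-1/8$. Since $E_i^\perp$ is infinite dimensional, we obtain $g^i\notin F_i$ by adding to $g$ an element of $E_i^\perp$ of norm at most $1/40$.

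After $l$ turns one index $j$ remains, and we take $z=y_j$. ■

## 3 Subgradient methods: failure in spaces which are not superreflexive

**Definition 3.1** *A convex lower semicontinuous function $h:B\to(-\infty,\infty]$ is an admissible kernel at $\bar x$ if it is finite, strictly convex and continuously differentiable on an open ball $U$ centered at $\bar x$, and if $D_h(y^j,\bar x)\to0$ implies $y^j\to\bar x$.*

**Example 3.2** Under (H), the kernel $\frac12\|\cdot\|^2$ is admissible at $0$.

More generally, let $B$ be reflexive, and let $h$ be a Legendre function [6] which is Fréchet differentiable on the interior of its domain. The domain of the conjugate $h^*$ has nonempty interior. Since $B^*$ is an Asplund space, $h^*$ is Fréchet differentiable at some point $\bar\varphi$ of this interior. Then every minimizing sequence of $h-\bar\varphi$ converges to $\bar x=\nabla h^*(\bar\varphi)$; see [10]. By [6], $\bar x$ is interior to the domain of $h$. Thus $h$ is admissible at $\bar x$.

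**Definition 3.3** *A stepsize rule computes $t_k\ge0$ from $f^*$ and the data $(x^j,f(x^j),u^j)$, $j\le k$. It is regular if for all $0<a<b$ there are numbers $\tau_k>0$ with $\sum\tau_k=\infty$ such that $t_k\ge\tau_k$ whenever $f(x^j)-f^*$ and $\|u^j\|_*$ belong to $[a,b]$ for all $j\le k$.*

If $\alpha_k>0$ and $\sum\alpha_k=\infty$, the rules $t_k=\alpha_k$ and $t_k=\alpha_k/\|u^k\|_*$ are regular. So are

$$t_k=\Big(\sum_{j\le k}\|u^j\|_*^2\Big)^{-1/2}\qquad\text{and}\qquad t_k=\frac{f(x^k)-f^*}{\|u^k\|_*^2}.$$

**Theorem 3.4** *Let $B$ be reflexive and not superreflexive. Fix a kernel $h$ admissible at $\bar x$ and a regular stepsize rule. For every $x^1\ne\bar x$ close enough to $\bar x$, there exist $c>0$, a bounded problem with $\{\bar x,x^1\}\subset\Omega\subset U$, and a sequence $\{x^k\}$ generated by (1.5), such that:*

*(i) $\bar x$ minimizes $f$ on $B$,*

*(ii) $f(x^k)\ge f^*+c$ for all $k$,*

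*(iii) $f$ is affine in a neighborhood of each $x^k$, so that $\{x^k\}$ is the only sequence which the method can generate from $x^1$.*

As in the resisting oracles of [18], each new linear piece of $f$ will be invisible at the earlier iterates. Our construction must go on forever, and the old pieces might then take control of the method. We prevent this by also imposing them as constraints.

**Proof.** *Step 1: constants.* Translate $\bar x$ to $0$ and subtract an affine function from $h$, so that $h(0)=0$ and $\nabla h(0)=0$. By admissibility,

$$h(y^j)\to0\quad\Longrightarrow\quad y^j\to0\ \text{ and }\ \nabla h(y^j)\to0. \tag{3.1}$$

Hence there is $r>0$ such that $K=\{x:h(x)\le r\}$ lies in $U$, with $\|x\|\le1$ and $\|\nabla h(x)\|_*\le1$ on $K$. In particular $0\le h\le1$ on $K$. Take $x^1\in K\setminus\{0\}$ and put

$$\theta=\frac1{40},\qquad C=\frac3r,\qquad \sigma=e^{-C}\min\Big\{\langle\nabla h(x^1),x^1\rangle,\ \frac1{20(1+C)}\Big\}>0.$$

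By (3.1), there is $c\in(0,1/20]$ such that

$$x\in K,\quad\|\nabla h(x)\|_*\ge\sigma/2\quad\Longrightarrow\quad\theta h(x)\ge c. \tag{3.2}$$

Let $\{\tau_k\}$ correspond to the interval $[c,2]$ in Definition 3.3. Split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ with $\sum_{k\in I_n}\tau_k\ge1$.

*Step 2: construction.* We define points $x^k\in K$, functionals $g^k$, and one vector $z_n$ for each block. Write $\varphi^k=\nabla h(x^k)$ and $z_0=x^1$.

During the block $I_n$ we apply Lemma 2.3, with $Y$ equal to the common kernel of $\varphi^1$ and of all $g^j$ from earlier blocks. At step $k\in I_n$ we present

$$E_k=\operatorname{span}\{x^1,\dots,x^k,z_1,\dots,z_{n-1}\},\qquad F_k=\operatorname{span}\{\varphi^1,g^1,\dots,g^{k-1}\}.$$

Note that $\dim E_k\le2\max I_n$. Let $g^k$ be the answer, and set

$$u^k=g^k+\theta\varphi^k.$$

Compute $t_k$ from the rule, reporting the values $\theta h(x^j)$ and the optimal value $0$. Define $x^{k+1}$ by (1.5), with $\Omega$ replaced by the weakly compact set

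$$\Omega_k=\{x\in K:\langle g^j,x\rangle\le0\ \text{ for all }j\le k\}.$$

At the end of the block, the lemma supplies $z_n$. For all $n\ge1$ we thus have

$$\|z_n\|\le1,\qquad\langle g^k,z_n\rangle\le-\tfrac1{10}\ \ (k\in I_n),\qquad\langle g^k,z_n\rangle=0\ \ (k\notin I_n). \tag{3.3}$$

Moreover $\langle\varphi^1,z_n\rangle=0$, and every $g^k$ vanishes at $z_0$. It follows from (3.3) that $1/20\le\|u^k\|_*\le2$.

*Step 3: the multipliers.* The origin belongs to $\Omega_k$ and satisfies its only nonlinear constraint strictly. So there are Kuhn–Tucker multipliers $\mu_k\ge0$ and $\lambda_{jk}\ge0$ with

$$(1+\mu_k)\varphi^{k+1}=\varphi^k-t_ku^k-\sum_{j\le k}\lambda_{jk}g^j, \tag{3.4}$$

$$\mu_k\big(h(x^{k+1})-r\big)=0,\qquad\lambda_{jk}\langle g^j,x^{k+1}\rangle=0.$$

By induction, $\varphi^k\in F_k$.

Let $e_k=D_h(0,x^k)\in[0,1]$. Evaluate (3.4) at $x^{k+1}$, and use $\langle\varphi^{k+1},x^{k+1}\rangle\ge h(x^{k+1})$ and (2.1). We get

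$$r\mu_k\le\langle\varphi^k-\varphi^{k+1},x^{k+1}\rangle+2t_k\le e_k-e_{k+1}+2t_k.$$

Therefore

$$\frac{t_k}{1+\mu_k}\ge\frac{\min\{1,t_k\}}{1+C}, \tag{3.5}$$

and, for every interval of indices $I$,

$$\sum_{j\in I}t_j\le1\quad\Longrightarrow\quad\prod_{j\in I}(1+\mu_j)\le e^{C}. \tag{3.6}$$

*Step 4: the iterates stay away from $0$.* We prove by induction on $N$ that

$$\langle\varphi^N,z_{n-1}+z_n\rangle\ge\sigma\qquad(N\in I_n). \tag{3.7}$$

By (3.2), this inequality implies $\theta h(x^N)\ge c$. So the induction hypothesis ensures that $t_k\ge\tau_k$ for all $k<N$.

Put $z=z_{n-1}+z_n$ and $s_k=\langle\varphi^k,z\rangle$. Let $m$ be the first index of $I_{n-1}$ if $n\ge2$, and let $m=1$ if $n=1$. In the first case $s_m=0$, because $\varphi^m\in F_m$. In the second case $s_m=\langle\varphi^1,x^1\rangle$.

By (3.3), $\langle g^j,z\rangle\le0$ for all $j$, and $\langle u^k,z\rangle\le-\frac1{10}+2\theta=-\frac1{20}$ for $m\le k<N$. For these $k$, (3.4) gives $(1+\mu_k)s_{k+1}\ge s_k+t_k/20$. Hence

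$$s_N\ge s_m\prod_{j=m}^{N-1}(1+\mu_j)^{-1}+\frac1{20}\sum_{k=m}^{N-1}t_k\prod_{j=k}^{N-1}(1+\mu_j)^{-1}.$$

If $t_m+\dots+t_{N-1}<1$, then $n=1$ by the choice of the blocks, and the first term is at least $\sigma$ by (3.6). Otherwise, let $l\ge m$ be the largest index with $t_l+\dots+t_{N-1}\ge1$. From (3.5) and (3.6),

$$s_N\ge\frac{e^{-C}}{20(1+C)}\sum_{k=l}^{N-1}\min\{1,t_k\}\ge\sigma.$$

This proves (3.7). In particular, $t_k>0$ for all $k$.

*Step 5: the problem.* Let $\Omega=\bigcap_k\Omega_k$. Each $x^k$ lies in $\Omega$. Indeed, $\langle g^j,x^k\rangle\le0$ for $j<k$ by the definition of $x^k$, and $\langle g^j,x^k\rangle=0$ for $j\ge k$ by the choice of $E_j$. Since $\Omega\subset\Omega_k$, the point $x^{k+1}$ is also the minimizer in (1.5) over $\Omega$.

Define

$$\ell_j(x)=\theta h(x^j)+\langle u^j,x-x^j\rangle,\qquad f=\max\Big\{0,\ \sup_j\ell_j\Big\}.$$

As $\ell_j(0)=-\theta e_j\le0$, the function $f$ is finite, convex and $2$-Lipschitz, with $f(0)=0=\min_Bf$. This is (i). Furthermore,

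$$\ell_j(x^k)=\theta h(x^k)-\theta D_h(x^k,x^j)+\langle g^j,x^k\rangle\le\ell_k(x^k)-\theta D_h(x^k,x^j). \tag{3.8}$$

Thus $f(x^k)=\theta h(x^k)\ge c$ and $u^k\in\partial f(x^k)$. The data reported to the stepsize rule were correct, and (ii) holds.

For (iii), fix $k$. The coefficient of $g^j$ in the $j$-th equation (3.4) is nonzero, so $\varphi^{j+1}\notin F_j$. Hence the $\varphi^j$ are pairwise distinct. If $j\in I_n$ with $n$ large, then $\varphi^k$ vanishes at $z_{n-1}+z_n$, and (3.7) gives $\|\varphi^j-\varphi^k\|_*\ge\sigma/2$. So $\inf_{j\ne k}\|\varphi^j-\varphi^k\|_*>0$, and Lemma 2.2(ii) yields $\inf_{j\ne k}D_h(x^k,x^j)>0$. Since all the $\ell_j$ are $2$-Lipschitz, (3.8) shows that $f=\ell_k$ near $x^k$. ■

The projection is not the cause of this failure. Without it, the behavior can be worse.

**Theorem 3.5** *Suppose that $B$ satisfies (H) and is not superreflexive. Let $x^1\ne0$, $\alpha_k>0$ and $\sum\alpha_k=\infty$. There is a sublinear function $f$, with $\|x\|/80\le f(x)\le2\|x\|$, such that (1.3) gives $f(x^k)\to\infty$ when $\Omega=B$ and $u^k$ is the element of least norm in $\partial f(x^k)$.*

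**Proof.** Let $\theta=1/80$ and $\theta_k=\theta(1+1/k)$. Choose consecutive blocks with $\sum_{k\in I_n}\alpha_k\ge40\,n\,2^n$. We construct functionals $v^k$ along with the iterates.

During $I_n$, apply Lemma 2.3 with $Y$ equal to the common kernel of $Jx^1$ and of all $v^j$ from earlier blocks. Present $E_k=\operatorname{span}\{x^1,\dots,x^k\}$ and $F_k=\{0\}$. Given the answer $g^k$, put

$$v^k=g^k+\theta_k\xi^k,\qquad f_k(x)=\max_{j\le k}\langle v^j,x\rangle,$$

where $\|\xi^k\|_*=1$ and $\langle\xi^k,x^k\rangle=\|x^k\|$. Let $u^k$ be the element of least norm in $\partial f_k(x^k)$, and perform the step (1.3) with $\Omega=B$. Should $u^k$ vanish, set $x^{k+1}=x^k$; we see below that this never happens. Let $z_n$ be the vector supplied at the end of the block.

Define $\zeta_0=x^1/\|x^1\|$ and $\zeta_n=(\zeta_{n-1}+z_n)/2$, so that $\|\zeta_n\|\le1$. At step $k\in I_n$ we also adjoin $\zeta_{n-1}$, which is already known, to $E_k$. For $j\in I_i$ with $i\le n$ we then have

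$$\langle v^j,\zeta_n\rangle=2^{i-n}\langle v^j,\zeta_i\rangle\le2^{i-n}\Big(-\frac1{20}+2\theta\Big)\le-\frac{2^{-n}}{20}.$$

For $k\in I_n$, the functional $u^k$ is a convex combination of such $v^j$. Hence $0<\|u^k\|_*\le2$ and

$$\langle Jx^{k+1},\zeta_n\rangle\ge\langle Jx^k,\zeta_n\rangle+2^{-n}\alpha_k/40.$$

Let $k_n=\min I_n$ and $s_n=\langle Jx^{k_n},\zeta_{n-1}\rangle$. Since $Jx^{k_n}$ vanishes at $z_n$, we obtain $\|x^k\|\ge s_n/2$ on $I_n$, and $s_{n+1}\ge s_n/2+n$. As $s_1>0$, no $x^k$ is zero, and $\|x^k\|\to\infty$.

Finally, let $f(x)=\max\{\theta\|x\|,\sup_j\langle v^j,x\rangle\}$. For $j>k$,

$$\max\{\theta\|x^k\|,\langle v^j,x^k\rangle\}\le\theta_{k+1}\|x^k\|<\theta_k\|x^k\|\le f_k(x^k).$$

So $f=f_k$ near $x^k$, and $\{x^k\}$ is the sequence generated for $f$. ■

## 4 Subgradient methods: convergence of the whole sequence and its rate

For bounded $\Omega$, define

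$$\Delta=\sup_{x,y\in\Omega}D(y,x),\qquad\psi(a)=\sup_{x,y\in\Omega}\big\{a\|y-x\|-D(y,x)\big\}.$$

**Theorem 4.1** *Let $B$ satisfy (H) and let $\Omega$ be bounded. Consider a sequence generated by (1.3), with $\|u^k\|_*\le G$ for all $k$.*

*(i) For $m<n$ and $b>0$, with $A_i=\sum_{j=i}^{n-1}\alpha_j$ and $A_n=0$,*

$$f(x^n)-f^*\le G\Big[\frac{\Delta}{b+A_m}+\sum_{i=m}^{n-1}\frac{\psi(\alpha_i)}{b+A_{i+1}}+\frac{\psi(b)}b\Big]. \tag{4.1}$$

*(ii) If $B$ is uniformly convex and (1.4) holds, then $f(x^n)\to f^*$.*

*(iii) If $\delta_B(\epsilon)\ge C\epsilon^p$ with $C>0$, $p\ge2$, and $\alpha_k=k^{-(p-1)/p}$, then $f(x^n)-f^*=O(n^{-1/p}\log n)$.*

**Proof.** (i) The point $x^n$ does not depend on $\alpha_n$, so we may replace $\alpha_n$ by $b$. Let $t_i=\alpha_i/\|u^i\|_*\ge\alpha_i/G$. By (2.2) and the subgradient inequality,

$$t_i\big(f(x^i)-f(z)\big)\le D(z,x^i)-D(z,x^{i+1})+\psi(\alpha_i)\qquad(z\in\Omega).$$

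Sum this over $m\le i\le n$ with $z$ a solution, and over $j\le i\le n$ with $z=x^j$. We obtain the hypotheses of Lemma 2.1 with $\beta_i=f(x^i)-f^*$, $\gamma_i=\psi(\alpha_i)$ and $\mu=\Delta$. Its conclusion gives (4.1).

(ii) Take $x,y\in\Omega$ and a unit functional $w$ with $\langle w,y-x\rangle=\|y-x\|$. Put $r=\|x\|$ and $r_\pm=\|Jx\pm aw\|_*$. The Fenchel inequality and the convexity of $\frac12\|\cdot\|_*^2$ give

$$a\|y-x\|-D(y,x)\le\tfrac12r_+^2-\tfrac12r^2-a\langle w,x\rangle\le\tfrac12(r_+^2+r_-^2)-r^2.$$

Now $|r_+-r_-|\le2a$ and $\rho_{B^*}(\tau)\le\tau$. Also $r_++r_-\le2r(1+\rho_{B^*}(a/r))$ when $r>0$. So, if $\Omega$ lies in the ball of radius $R$,

$$\psi(a)\le2a^2+2\sup_{0<r\le R}r^2\rho_{B^*}(a/r). \tag{4.2}$$

For any $\eta>0$, the quotient $r^2\rho_{B^*}(a/r)/a$ is at most $\eta$ when $r\le\eta$. On $[\eta,R]$ it tends uniformly to $0$ with $a$, because $B^*$ is uniformly smooth. Thus $\psi(a)/a\to0$ as $a\to0$.

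Fix $T,b>0$. For large $n$, let $m$ be the largest index with $A_m\ge T$. Then $m\to\infty$ and $A_m\le T+\alpha_m$. The sum in (4.1) is at most $b^{-1}A_m\sup_{i\ge m}\psi(\alpha_i)/\alpha_i$, which tends to $0$. Hence

$$\limsup_{n\to\infty}f(x^n)-f^*\le G\big(\Delta/T+\psi(b)/b\big).$$

Let $T\to\infty$ and $b\to0$.

(iii) Let $q=p/(p-1)$. By duality of the moduli [7], $\rho_{B^*}(\tau)=O(\tau^q)$, so (4.2) gives $\psi(a)=O(a^q)$ for $a\le1$. In (4.1), take $m=\lceil n/2\rceil$ and $b=\alpha_n$, and use $b+A_i\ge(n-i+1)\alpha_n$. ■

Statement (iii) is of the same type as the last iterate bounds in [20, 17]. Statement (ii) needs neither a modulus of power type nor any regularity of the stepsizes.

**Corollary 4.2** *For a reflexive space $B\neq\{0\}$, the following are equivalent:*

*(a) $B$ is superreflexive;*

*(b) for some equivalent norm satisfying (H), the method (1.3)–(1.4) always gives $f(x^k)\to f^*$ on bounded problems;*

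*(c) for some admissible kernel and some regular rule, the method (1.5) always gives $\inf_kf(x^k)=f^*$ on bounded problems with $\Omega\subset U$.*

**Proof.** A superreflexive space has an equivalent norm which is both uniformly convex and uniformly smooth [13, 12]. So (a) implies (b) by Theorem 4.1. Clearly (b) implies (c), and (c) implies (a) by Theorem 3.4. ■

We turn to the converse of Theorem 4.1(ii). A sphere which is not uniformly convex has nearly flat segments, across which a short dual step causes a long primal jump. The difficulty is to make one convex function lead the method to infinitely many of them. We do this by slow rotations, an idea taken from the Hilbert space examples of Baillon [5] and Hundal [14]. Convex functions with prescribed trajectories also underlie the finite dimensional counterexamples of [9].

Two lemmas are needed. Both assume (H).

**Lemma 4.3** *Let $p=\bar x+d$ and $q=\bar x+d'$, with $d,d'$ linearly independent. Suppose that $D(\bar x,p)>D(\bar x,q)$ and $\langle Jq-Jp,d'\rangle>0$. For every $\epsilon>0$ there are points $p=y_0,y_1,\dots,y_N=q$ in $\bar x+\mathbf R_+d+\mathbf Rd'$ such that $\omega_i=Jy_i-Jy_{i+1}$ satisfies:*

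*(i) $\|\omega_i\|_*\le\epsilon$ and $\langle\omega_i,y_i-y_{i+1}\rangle>0$;*

*(ii) $\langle\omega_i,y-y_{i+1}\rangle\le0$ for $y=y_j$ with $j>i$, and for $y\in\bar x+\mathbf R_+d'$.*

*Moreover, $D(\bar x,y_i)\le D(\bar x,p)$ for all $i$.*

**Proof.** For $a=\bar x-\tau d'$ we have

$$D(a,p)-D(a,q)=D(\bar x,p)-D(\bar x,q)-\tau\langle Jq-Jp,d'\rangle.$$

This quantity is positive at $\tau=0$ and vanishes at some $\tau_0>0$. For $\tau\in[0,\tau_0]$, define

$$e_i=p-a+\frac iN(q-p),\qquad R_i=a+\mathbf R_+e_i,\qquad y_0=p,\qquad y_{i+1}=\pi_{R_{i+1}}(Jy_i).$$

All these rays lie in $\bar x+\mathbf R_+d+\mathbf Rd'$. Optimality on a ray gives $\langle\omega_i,y_{i+1}-a\rangle=0$. By (2.1),

$$D(a,y_i)=D(a,y_{i+1})+D(y_{i+1},y_i). \tag{4.3}$$

So the $y_i$ remain in a compact subset of the plane which does not depend on $N$ or $\tau$.

Write $y_i=a+s_ie_i$. The norms $\|e_i\|$ are uniformly bounded away from zero, so the $s_i$ are uniformly bounded. The point $y'=a+s_ie_{i+1}$ lies in $R_{i+1}$, and $\|y'-y_i\|=O(1/N)$. Since $J$ is uniformly continuous on compact sets,

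$$D(y_{i+1},y_i)\le D(y',y_i)\le\langle Jy'-Jy_i,y'-y_i\rangle=o(1/N),$$

uniformly in $i$ and $\tau$. By compactness and strict convexity, $\max_i\|y_{i+1}-y_i\|\to0$, and hence $\max_i\|\omega_i\|_*\to0$. By (4.3), $D(a,y_N)\to D(a,p)$. All three limits are uniform in $\tau$.

Fix $N$ so large that $\|\omega_i\|_*\le\epsilon$ and $D(a,y_N)>0$ for all $\tau$, and that $D(a,y_N)>D(a,q)$ for $\tau=0$. Then no $y_i$ equals $a$. Hence $y_i\ne y_{i+1}$, which gives (i). For $\tau=\tau_0$, it also gives $D(a,y_N)<D(a,p)=D(a,q)$.

The points $y_i$ depend continuously on $\tau$, by uniqueness of the minimizers. So we can choose $\tau$ with $D(a,y_N)=D(a,q)$. Both $y_N$ and $q$ lie on $R_N$, along which $D(a,\cdot)$ is strictly increasing by (2.1). Thus $y_N=q$.

The affine function $j\mapsto\langle\omega_i,e_j\rangle$ vanishes at $j=i+1$ and is positive at $j=i$. Therefore $\langle\omega_i,y-y_{i+1}\rangle=\langle\omega_i,y-a\rangle\le0$ on every $R_j$ with $j>i$. Since $R_N\supset\bar x+\mathbf R_+d'$, (ii) follows. The last assertion follows from (2.1) and (ii) with $y=\bar x$. ■

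**Lemma 4.4** *Suppose that $B$ is not uniformly convex. Then there exist $\bar x\in B$, a closed subspace $Z$, a number $c>0$ and a bounded sequence $\{v^i\}\subset\bar x+Z$ such that, with $\omega^i=Jv^i-Jv^{i+1}$:*

*(i) $\|\omega^i\|_*\to0$, and $\gamma_i:=\inf_{j>i}\langle\omega^i,v^i-v^j\rangle>0$ for every $i$;*

*(ii) for some subsequence $\{p^n\}$ of $\{v^i\}$ there are $b^n\in B$ and $w^n\in Z^\perp$ with*

$$\|w^n\|_*\le1,\qquad D(b^n,p^n)\to0,\qquad\langle w^n,b^n-\bar x\rangle\ge c.$$

**Proof.** Choose unit vectors $b^n,\tilde b^n$ with $\inf_n\|b^n-\tilde b^n\|>0$ and $\|b^n+\tilde b^n\|\to2$. Let $a^n=(b^n+\tilde b^n)/\|b^n+\tilde b^n\|$. Along a subsequence,

$$\langle Ja^n,b^n\rangle\to1,\qquad\|b^n-a^n\|\ge\epsilon>0,\qquad a^n\to\bar x\ \text{ weakly}.$$

*Case 1: $\|\bar x\|=1$.* We may assume that $\langle J\bar x,b^n\rangle\to1$ and $\inf_n\|b^n-\bar x\|>0$. If $a^n\to\bar x$ strongly, this holds for large $n$ by continuity of $J$. Otherwise, replace $\{b^n\}$ by a suitable subsequence of $\{a^n\}$.

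Let $Z=\mathbf R\bar x$. Then $\liminf_n\operatorname{dist}(b^n,Z)>0$. Indeed, if $\|b^n-s_n\bar x\|\to0$ along a subsequence, applying $J\bar x$ gives $s_n\to1$, a contradiction. The Hahn–Banach theorem now provides $w^n$ for large $n$. The points $v^n=p^n=(1+1/n)\bar x$ satisfy (i) and (ii).

*Case 2: $\|\bar x\|<1$.* Pass to a subsequence with $|\langle Ja^n,\bar x\rangle-\kappa|\le2^{-n}$ for some $\kappa<1$. Put $p^n=(1+1/n)a^n$ and $d^n=p^n-\bar x$. Then

$$D(\bar x,p^n)=\text{const}+\frac{1-\kappa}n+o(1/n),$$

so this sequence is strictly decreasing along a further subsequence. Also, $d^n\to0$ weakly, $\liminf_n\|b^n-p^n\|\ge\epsilon$, and

$$\langle Jp^n,d^n\rangle\to1-\kappa>0,\qquad\langle Jp^n,b^n-p^n\rangle\to0,\qquad D(b^n,p^n)\to0. \tag{4.4}$$

A weakly null sequence bounded away from $0$ has a basic subsequence [4]. So we may assume that, for some $M$ and all finite sums,

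$$\max_n|s_n|\le M\Big\|\sum_ns_nd^n\Big\|. \tag{4.5}$$

We first construct $Z$ and $w^n$. Let $\chi^n$ be a unit functional norming $b^n-p^n$. For large $n$, put

$$\xi^n=\chi^n-\frac{\langle\chi^n,d^n\rangle}{\langle Jp^n,d^n\rangle}Jp^n.$$

By (4.4), these functionals are bounded, $\langle\xi^n,d^n\rangle=0$, and eventually $\langle\xi^n,b^n-\bar x\rangle\ge\epsilon/2$. We may assume that $\xi^n\to\xi$ weakly.

Let $\eta=\epsilon/(8M)$. Select a subsequence inductively so that, for $i<n$,

$$|\langle\xi,d^n\rangle|\le2^{-n-1}\eta,\qquad|\langle\xi^i,d^n\rangle|\le2^{-n}\eta,\qquad|\langle\xi^n-\xi,d^i\rangle|\le2^{-i-1}\eta.$$

Then $|\langle\xi^n,d^i\rangle|\le2^{-i}\eta$ for all $i,n$. Let $Z$ be the closed span of the $d^i$. By (4.5), $\|\xi^n|_Z\|\le\epsilon/8$. Subtract from $\xi^n$ a norm preserving extension of this restriction. As $\|b^n-\bar x\|\le2$, we obtain bounded functionals $w^n\in Z^\perp$ with $\langle w^n,b^n-\bar x\rangle\ge\epsilon/4$. Division by a constant makes $\|w^n\|_*\le1$.

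Next we choose $n_1=1<n_2<\cdots$, and join $p^{n_l}$ to $p^{n_{l+1}}$ by Lemma 4.3 with tolerance $1/l$. The concatenation of these chains is $\{v^i\}$. All its points satisfy $D(\bar x,v^i)\le D(\bar x,p^1)$. So they are bounded, and by (4.5) the coefficients of $v^i-\bar x$ with respect to $\{d^n\}$ are bounded by a constant $M'$ known in advance.

Suppose that the sequence has been built up to $p^{n_l}$. Put $\delta_i=\langle\omega^i,v^i-v^{i+1}\rangle>0$ for the finitely many $\omega^i$ already defined. Choose $n=n_{l+1}$ so large that

$$\langle Jp^n-Jp^{n_l},d^n\rangle>0,\qquad|\langle\omega^i,d^n\rangle|\le\frac{\delta_i}{4M'}\quad\text{for all these }i.$$

This is possible by (4.4), since $d^n\to0$ weakly.

Let $\omega^i$ belong to the chain ending at $p^{n_l}$, and let $j>i$. Either $v^j$ belongs to the same chain, or it is a point of $\bar x+\mathbf R_+d^{n_l}$ plus at most two terms $s\,d^{n_{l'}}$ with $l'>l$ and $|s|\le M'$. In both cases Lemma 4.3(ii) gives $\langle\omega^i,v^j-v^{i+1}\rangle\le\delta_i/2$. Therefore $\gamma_i\ge\delta_i/2$. ■

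**Theorem 4.5** *Let $B$ satisfy (H). The following are equivalent:*

*(a) $B$ is uniformly convex;*

*(b) for every bounded problem and all stepsizes (1.4), every sequence generated by (1.3) satisfies $f(x^k)\to f^*$.*

*If (a) fails, then (b) fails for a problem in which $f$ is affine near each iterate and all the iterates are interior to $\Omega$.*

**Proof.** By Theorem 4.1, (a) implies (b). Suppose that (a) fails, and take the objects of Lemma 4.4. We may assume that $p^1\ne v^1$ and that $w^n\to w^0\in Z^\perp$ weakly. Define

$$\ell_0(x)=\langle w^0,x-\bar x\rangle-\frac c8,\qquad\ell_n(x)=\langle w^n,x-\bar x\rangle-\frac c4,\qquad P_n=\max_{0\le i\le n}\ell_i.$$

Let $y^n$ maximize $P_n(y)-nD(y,p^n)$ over $B$. Such a point exists, because each $\ell_i-nD(\cdot,p^n)$ attains its maximum at $J^{-1}(Jp^n+w^i/n)$. The point $y^n$ depends only on the first $n$ triples $(p^i,b^i,w^i)$ and on $w^0$. So, selecting a subsequence of the triples inductively and relabeling, we can arrange that

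$$D(b^n,p^n)\le\frac c{4n},\qquad|\langle w^n-w^0,y^i-\bar x\rangle|\le\frac c{16}\quad(i<n). \tag{4.6}$$

Comparison with $b^n$ gives $P_n(y^n)\ge c/2$. If $i\le n$ and $\ell_i(y^n)=P_n(y^n)$, then $y^n$ maximizes $\ell_i-nD(\cdot,p^n)$, so that $w^i$ equals

$$\eta^n:=n(Jy^n-Jp^n).$$

Thus $P_n$ is affine near $y^n$, with gradient $\eta^n\in Z^\perp$ and $\|\eta^n\|_*\le1$. The $y^n$ are bounded and $\langle\eta^n,y^n-\bar x\rangle\ge c/2$. Hence $\inf_n\|\eta^n\|_*>0$.

For $i>n$, (4.6) gives $\ell_i(y^n)\le\ell_0(y^n)-c/16$. So $P=\sup_i\ell_i$ coincides with $P_n$ near $y^n$. On $\bar x+Z$ we have $P\le-c/8$.

Form $\{x^k\}$ from $\{v^i\}$ by inserting $y^n$ immediately before $p^n$, for every $n$. Put $\alpha_k=\|Jx^k-Jx^{k+1}\|_*$. When $x^k=y^n$, the difference $Jx^k-Jx^{k+1}$ equals $\eta^n/n$. When $x^k=v^i$, we call it $\tilde\omega^i$. It equals $\omega^i-\eta^n/n$ if $v^{i+1}=p^n$, and $\omega^i$ otherwise. As $\eta^n\in Z^\perp$,

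$$\langle\tilde\omega^i,v^i-v^j\rangle\ge\gamma_i>0\qquad(j>i). \tag{4.7}$$

It follows that $\{\alpha_k\}$ satisfies (1.4).

Let $\Omega$ be a closed ball containing all the $x^k$ in its interior. Define

$$m_i(x)=\epsilon_i\big(\langle\tilde\omega^i,x-v^i\rangle+\gamma_i\big).$$

Choose the numbers $\epsilon_i>0$ successively, so small that $m_i$ is $1$-Lipschitz and, on $\Omega$,

$$|m_i|\le2^{-i-1}c,\qquad|m_i|\le\tfrac12\epsilon_j\gamma_j\quad\text{for all }j<i.$$

The function $f=\max\{P,\sup_im_i\}$ is convex and $1$-Lipschitz.

At $v^i$ we have $m_i=\epsilon_i\gamma_i>0$ and $P<0$. Moreover, $m_j(v^i)\le0$ for $j<i$ by (4.7), and $m_j(v^i)\le\epsilon_i\gamma_i/2$ for $j>i$. So $f=m_i$ near $v^i$. Near $y^n$ we have $f=P_n$.

In all cases, $f$ is affine near $x^k$, and its gradient is a positive multiple of $Jx^k-Jx^{k+1}$. Therefore $\{x^k\}$ is generated by (1.3). Finally, $f^*\le\lim_if(v^i)=0$, whereas $f(y^n)\ge c/2$ for all $n$. ■

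**Remark 4.6** In Theorem 4.5 the stepsizes of the counterexample are adapted to the norm, whereas in Theorems 3.4 and 3.5 they may be prescribed. If (1.6) holds for all bounded problems and all stepsizes (1.4), then $B$ is superreflexive by Theorem 3.4. We do not claim that the given norm must then be uniformly convex.

## 5 Subgradient methods: backtracking in reflexive spaces

We now let the stepsize respond to the length of the primal step. Put

$$x^k(\alpha)=\pi_\Omega\Big[Jx^k-\alpha\frac{u^k}{\|u^k\|_*}\Big],\qquad S_k=1+\sum_{j<k}\alpha_j.$$

Take $x^{k+1}=x^k(\alpha_k)$, where

$$\alpha_k=\max\big\{\alpha=2^{-i}/S_k:\ i=0,1,2,\dots,\ \ \|x^k(\alpha)-x^k\|\le1/S_k\big\}. \tag{5.1}$$

The trial steps use only $\pi_\Omega$ and the subgradient already computed.

**Theorem 5.1** *Suppose that $B$ satisfies (H) and has the Kadec–Klee property. Let $f$ be continuous and convex, and let $\Omega$ be nonempty, closed and convex. Then (5.1) is well defined, the resulting stepsizes satisfy (1.4), and $\liminf_kf(x^k)=f^*$. This holds whether or not the infimum is finite or attained.*

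**Proof.** We first note that

$$D(z,y^j)\to0\quad\Longrightarrow\quad y^j\to z. \tag{5.2}$$

Indeed, $Jy^j\to Jz$ by Lemma 2.2(ii). Hence $\|y^j\|\to\|z\|$ and $\langle Jz,y^j\rangle\to\|z\|^2$. By strict convexity, $z$ is the only weak accumulation point of $\{y^j\}$, and the Kadec–Klee property applies.

For $z\in\Omega$, let $W_z(x)=D(z,x)+4\|z\|+2$. Then

$$\|x-z\|\le2\|z\|+\sqrt{2D(z,x)}\le\tfrac12W_z(x).$$

From (2.2) we get $(1-\alpha/2)W_z(x^k(\alpha))\le W_z(x^k)$, and so

$$W_z(x^k(\alpha))\le e^\alpha W_z(x^k)\qquad(0<\alpha\le1). \tag{5.3}$$

Take $z=x^k$. Then (5.2) and (5.3) show that $x^k(\alpha)\to x^k$ as $\alpha\to0$. Thus (5.1) is well defined.

Suppose that $S_k\to S<\infty$. By (5.3), the sequence $e^{-S_k}W_z(x^k)$ is nonincreasing. So $\{x^k\}$ is bounded, and $\Phi(z)=\lim_kD(z,x^k)$ exists for every $z\in\Omega$. The function $\Phi$ is convex, and Lipschitz on bounded subsets of $\Omega$. Hence it is weakly lower semicontinuous. Again by (5.3),

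$$\Phi(x^j)\le\big(e^{S-S_j}-1\big)\big(4\|x^j\|+2\big)\to0.$$

Therefore $\Phi(\bar x)=0$ at a weak accumulation point $\bar x$ of $\{x^j\}$. Since $\alpha_k\to0$, (5.3) also gives $D(\bar x,x^k(2\alpha_k))\to0$. By (5.2), both $x^k$ and $x^k(2\alpha_k)$ converge to $\bar x$.

For large $k$, however, we have $\alpha_k<1/S_k$. So the trial value $2\alpha_k$ was rejected, and $\|x^k(2\alpha_k)-x^k\|>1/S$. This contradiction shows that $S_k\to\infty$. As $\alpha_k\le1/S_k$, (1.4) follows.

We conclude with Polyak's argument [19]. Suppose that $f(x^k)\ge\bar f>f(z)$ for some $z\in\Omega$ and all large $k$. Choose $d>0$ such that $f(y)<\bar f$ whenever $\|y-z\|\le d$. For such $y$ we have $\langle u^k,y-x^k\rangle<0$, and hence $\langle u^k,x^k-z\rangle\ge d\|u^k\|_*$. Now (2.2) and (5.1) give

$$D(z,x^{k+1})\le D(z,x^k)-\alpha_k\big(d-1/S_k\big)$$

for all large $k$. This is impossible, because $D\ge0$ and $\sum\alpha_k=\infty$. ■

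Thus, with the rule (5.1), the conclusion of [2, Theorem 3.1] needs neither uniform convexity nor any boundedness of $\Omega$ or $\partial f$.

**Example 5.2** Write $\ell_p^n$ for $\mathbf R^n$ with the $p$-norm, and consider

$$B_1=\Big(\bigoplus_{n\ge1}\ell_{n+1}^n\Big)_{\ell_2},\qquad B_2=\Big(\bigoplus_{n\ge1}\ell_{n+1}^2\Big)_{\ell_2}.$$

These spaces and their duals are locally uniformly convex, so Theorem 5.1 applies to both.

The space $B_1$ contains a $2$-isomorphic copy of every $\ell_\infty^n$, so it is not superreflexive. By Theorem 3.4, no admissible kernel with a regular rule achieves (1.6) for all bounded problems in $B_1$.

The space $B_2$ is isomorphic to a Hilbert space, but its norm is not uniformly convex. By Theorem 4.5, the values generated by (1.3)–(1.4) with this norm need not converge to $f^*$.
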